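# Adaptive Market Making via Round Trips

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the theorem of Abernethy and Kale that a market maker facing adversarial prices of bounded volatility can have $O(\sqrt T)$ regret to the best spread-based strategy. The obstacle is that the strategies carry inventory. The original proof charges for every change of weights, and then shows that particular learning algorithms change their weights slowly. We show that no such charge is needed. If portfolios are valued at the *next* price, a strategy's gain in one period is exactly the profit of a two-period trade that begins and ends with no inventory. Two copies of any experts algorithm, taking turns, therefore solve the problem. The argument also improves the constant in the regret bound.

## 1 Introduction

How can a market maker learn which bid-ask spread to quote? It is natural to regard each spread as an expert and apply an algorithm for learning from expert advice. But these experts have a *state*. What a strategy earns today depends on the shares it bought earlier, so a learner who copies today's orders does not get today's payoff. The learner can order the missing shares, but the price moves before they arrive.

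Abernethy and Kale [1] showed that low regret is possible nonetheless. Suppose there are $N$ spreads, each at most $B$, and the price moves by at most $\Delta$ per period. With $G=2\Delta B+\Delta^2$, they obtain regret $13G\sqrt{T\ln N}$ after $T$ periods, or $7G\sqrt{T\ln N}$ if $T$ is known in advance. We prove their main theorem in the following form.

**Theorem 1** *There is a deterministic online algorithm such that, for every price sequence with $\Delta$-bounded volatility and every $T$, its regret after $T$ periods to the best of the $N$ spread-based strategies is at most $G\sqrt{(T\ln N)/2}$.*

The proof rests on one trade, which we call a *round trip*: buy a strategy's inventory, post its limit orders, and sell everything one period later. The profits of successive round trips telescope to the strategy's final value. A round trip needs no initial position and leaves none behind, so choosing which strategy to copy is an experts problem without state. Since a trip lasts two periods, one learner chooses the odd trips and another chooses the even ones.

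This removes three parts of the argument in [1]:

- the nesting of the strategies' windows (their Lemma 2 and Corollary 1);
- the rebalancing error and its estimate (their Lemma 5 and Theorem 2);
- the stability analysis of the experts algorithm (their Theorems 3 and 4).

What remains is a bound on the range of the payoffs (Lemma 1) and an accounting identity (Lemma 2). The experts algorithm enters only through its regret bound, and its weights may jump arbitrarily.

**Related Work** The model and the strategies come from [1], which builds on Chakraborty and Kearns [4]. We know of no earlier simplification of the proof in [1], and we keep two things from it. Our Lemma 1 is the analogue of their Lemma 4, and rederives their formula for a strategy's inventory. Also, for a given sequence of weights, our orders add up to those of their meta-algorithm. The new step is to score the strategies by round trips, which turns the rebalancing error into a one-period delay in feedback.

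Handling a fixed delay by interleaving copies of a learner is due to Weinberger and Ordentlich [8]. The experts algorithm we use is Multiplicative Weights [6], with the time-varying rate analyzed by Chernov and Zhdanov [5].

Later work on regret in market making changes the problem. Inventory constraints are studied in [7, 9]. In the models of Cesa-Bianchi et al. [2, 3], every trade is offset at once, so neither the learner nor the benchmark has inventory. Here the benchmark keeps its inventory, and offsetting is only a device of the learner.

## 2 The Trading Framework

Prices $p_1,p_2,\dots$ are integers and have *$\Delta$-bounded volatility*: $|p_t-p_{t-1}|\le\Delta$ for $t\ge2$, where $\Delta>0$. A trader enters period $t$ with cash $C_t$ and holdings $H_t$, where $C_1=H_1=0$. Knowing only $p_1,\dots,p_{t-1}$, the trader may submit two kinds of orders for period $t$.

- **Market Order**: a real number $X$. The trader buys $X$ shares at price $p_t$. A negative $X$ is a sale.
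- **Limit Order**: a nonnegative function $L_t$ on prices, with $L_t(p_{t-1})=0$. The trader sells $L_t(p)$ shares at each price $p$ with $p_{t-1}<p\le p_t$, and buys $L_t(p)$ shares at each price $p$ with $p_t\le p<p_{t-1}$. In the first period $L_1=0$.

Execution is linear in the orders, so several orders of one kind can be submitted as their sum. The trader's *value* after $T$ periods is $V_{T+1}=C_{T+1}+p_TH_{T+1}$. The *regret* to a set of strategies is the largest of their values minus the trader's value.

**Assumptions of the model.** As in [1], trades do not affect prices, there are no fees, and cash and holdings may be fractional or negative. Market orders are committed before their price is seen, as in Algorithm 2 of [1]. We also adopt that paper's normalization of the tick size $\delta$ and the liquidity density $\alpha$ to $1$. Undoing it multiplies the regret bounds by $\alpha/\delta$.

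## 3 Spread-based Strategies and Their Payoffs

### 3.1 The strategies

Let $\mathcal B\subseteq\{1,\dots,B\}$ be a set of $N$ window sizes. The strategy $S(b)$ keeps a window $[a_t,a_t+b]$, with $a_1=p_1$. On seeing $p_t$, it slides the window just far enough to contain $p_t$:

$$a_{t+1}=\min\{p_t,\ \max\{a_t,\ p_t-b\}\}.\tag{1}$$

Its next limit order $L_{t+1}$ is $1$ at every price outside the new window and $0$ inside. It places no market orders. We write $H_t(b)$, $C_t(b)$ and so on when the strategy must be named.

### 3.2 Payoffs at the next price

Define the *payoff* of any strategy in period $t$ by

$$g_t=(C_{t+1}+p_{t+1}H_{t+1})-(C_t+p_tH_t).\tag{2}$$

It is known once $p_{t+1}$ is announced. Rearranging gives

$$g_t=H_{t+1}(p_{t+1}-p_t)-s_t,\tag{3}$$

where $s_t=(C_t-C_{t+1})-p_t(H_{t+1}-H_t)$. In period $t$, purchases occur at prices at least $p_t$ and sales at prices at most $p_t$. Hence each share traded at a price $p$ contributes $|p-p_t|$ to $s_t$.

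**Lemma 1** *For each $t$, the payoffs $g_t(b)$, $b\in\mathcal B$, lie in an interval of length $G/2$.*

PROOF: No trade occurs in period 1, and $a_2=a_1$. For $t\ge2$ the window $[a_t,a_t+b]$ contains $p_{t-1}$. So $S(b)$ buys $a_t-p_t$ shares if $p_t<a_t$, sells $p_t-b-a_t$ shares if $p_t>a_t+b$, and otherwise does not trade. In every case its holdings change by $a_t-a_{t+1}$. Since $p_t-b\le a_{t+1}\le p_t$,

$$H_{t+1}=p_1-a_{t+1}\in[p_1-p_t,\ p_1-p_t+B].\tag{4}$$

The first term of (3) therefore lies in an interval of length $B\Delta$ that does not depend on $b$. The strategy trades at most one share at each integer distance less than $\Delta$ from $p_t$, and none farther away, so $0\le s_t\le\Delta^2/2$. Finally, $B\Delta+\Delta^2/2=G/2$. $\square$

## 4 A round-trip meta-algorithm

Take any $N$ strategies that use only limit orders, indexed by $b$. From now on $H_t,C_t,L_t,g_t$ denote vectors with one coordinate per strategy. A vector has *range $K$* if its entries lie in an interval of length $K$.

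In round $i$, an *experts algorithm* $\mathcal A$ outputs a probability vector $q_i\in\mathbb R^N$ and then receives a vector $x_i\in\mathbb R^N$. It has *regret bound $R$ for range $K$* if, on every sequence of vectors of range $K$,

$$\sum_{i=1}^n\bigl(x_i(b)-q_i\cdot x_i\bigr)\le R(n)\qquad\text{for all } b \text{ and } n\ge0.$$

---

**Algorithm 1** Round-trip meta-algorithm

---

Simulate the strategies, and keep an odd copy and an even copy of $\mathcal A$. Before each period $t$:

1. Take the copy with the parity of $t$. If $t\ge3$, give it $g_{t-2}$. Let $w_t$ be its next output.
2. *Open trip $t$:* submit the market order $w_t\cdot H_t$ and the limit order $w_t\cdot L_t$.
3. If $t\ge2$, *close trip $t-1$:* submit the market order $-w_{t-1}\cdot H_t$.

---

These orders are legal: $g_{t-2}$, $H_t$ and $L_t$ depend only on $p_1,\dots,p_{t-1}$, and a convex combination of limit orders is a limit order.

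**Theorem 2** *Suppose every $g_t$ has range $K$, and $\mathcal A$ has regret bound $R$ for range $K$. Then the regret of Algorithm 1 after $T$ periods is at most $R(\lceil T/2\rceil)+R(\lfloor T/2\rfloor)$.*

PROOF: Values after $T$ periods do not depend on $p_{T+1}$, so we may take $p_{T+1}=p_T$. By Lemma 2 below, the regret to strategy $b$ equals $\sum_{t=1}^T(g_t(b)-w_t\cdot g_t)$. The odd terms sum to at most $R(\lceil T/2\rceil)$ by the guarantee for the odd copy. Likewise the even terms sum to at most $R(\lfloor T/2\rfloor)$. $\square$

**Lemma 2** *Let $p_{T+1}=p_T$. After $T$ periods, strategy $b$ has value $\sum_{t=1}^Tg_t(b)$, and Algorithm 1 has value $\sum_{t=1}^Tw_t\cdot g_t$.*

PROOF: The first claim holds because (2) telescopes. For the second, keep a separate account for each trip. Trip $t$ buys $w_t\cdot H_t$ shares at price $p_t$. By linearity, its limit order brings in cash $w_t\cdot(C_{t+1}-C_t)$ and changes its holdings to $w_t\cdot H_{t+1}$. Its closing order sells exactly these holdings at price $p_{t+1}$. The account ends with no shares and with cash

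$$w_t\cdot\bigl(-p_tH_t+C_{t+1}-C_t+p_{t+1}H_{t+1}\bigr)=w_t\cdot g_t.$$

After period $T$, only trip $T$ is still open. Its shares are valued at $p_T=p_{T+1}$, so the same formula gives its value. $\square$

### 4.1 The regret bound from Multiplicative Weights

It remains to insert the standard bound for experts without state. Its usual proof is recalled in Appendix A.

**Lemma 3** ([5, Theorem 2], undiscounted case) *Let $\eta_n=\frac2K\sqrt{(\ln N)/n}$. The algorithm $q_n(b)\propto\exp\bigl(\eta_n\sum_{i<n}x_i(b)\bigr)$ has regret bound $R(n)=K\sqrt{n\ln N}$ for range $K$.*

PROOF OF THEOREM 1: With this choice of $\mathcal A$, Theorem 2 bounds the regret by

$$K\sqrt{\ln N}\left(\sqrt{\lceil T/2\rceil}+\sqrt{\lfloor T/2\rfloor}\right)\le K\sqrt{2T\ln N}.\tag{5}$$

By Lemma 1 we may take $K=G/2$. The algorithm is deterministic and does not use $T$. $\square$

The two copies of $\mathcal A$ may disagree, so Algorithm 1 may place larger market orders than the algorithms of [1]. This costs nothing in the model of [1], though it would matter in a model with fees.

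### 4.2 A regret bound independent of the number of spreads

This subsection is not needed for Theorem 1. It shows that the nesting of windows observed in [1], which we have not used so far, can remove the factor $\sqrt{\ln N}$.

**Theorem 3** *Under $\Delta$-bounded volatility, there is a deterministic online algorithm whose regret to the best of $S(1),\dots,S(B)$ is at most $3B\Delta\sqrt T$ for every $T$.*

PROOF: Fix $2\le j\le B$. We claim that $a_t(j-1)-a_t(j)\in\{0,1\}$. This holds for $t=1$. If it holds for $t$, then passing from $b=j$ to $b=j-1$ raises each of the three arguments in (1) by $0$ or $1$, and so raises the result by $0$ or $1$.

The prices in the window of $S(j-1)$ are thus those in the window of $S(j)$, less one endpoint. Hence $L_t(j-1)-L_t(j)$ is a legal limit order for at most one share. Let $D_j$ be the strategy that submits these orders. By linearity its value is $Y_j=V_{T+1}(j-1)-V_{T+1}(j)$, and by (4) its holdings are always $0$ or $-1$. By (3), its payoffs are at most $2\Delta$ in absolute value.

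Apply (5) with $N=2$ and $K=2\Delta$ to $D_j$ and the strategy that never trades. This gives an algorithm with value at least $\max\{Y_j,0\}-3\Delta\sqrt T$. Run these $B-1$ algorithms together with $S(B)$, adding all their orders. The theorem follows because, for every $b$,

$$V_{T+1}(b)=V_{T+1}(B)+\sum_{j=b+1}^BY_j\le V_{T+1}(B)+\sum_{j=2}^B\max\{Y_j,0\}.\qquad\square$$

## A The standard experts bound

PROOF OF LEMMA 3: The case $N=1$ is trivial, so let $N\ge2$. Put

$$r_n(b)=\sum_{i\le n}\bigl(x_i(b)-q_i\cdot x_i\bigr),\qquad \Phi_n(\eta)=\frac1\eta\ln\Bigl(\frac1N\sum_be^{\eta r_n(b)}\Bigr).$$

Then $\Phi_0=0$, and each $\Phi_n$ is nondecreasing in $\eta>0$ by the power mean inequality. Hoeffding's lemma states that $\ln\mathbb E\,e^{\eta(Z-\mathbb EZ)}\le\eta^2K^2/8$ for a random variable $Z$ confined to an interval of length $K$. Since $q_n(b)\propto e^{\eta_nr_{n-1}(b)}$, it gives

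$$\Phi_n(\eta_n)-\Phi_{n-1}(\eta_n)=\frac1{\eta_n}\ln\sum_bq_n(b)\,e^{\eta_n(x_n(b)-q_n\cdot x_n)}\le\frac{\eta_nK^2}8.$$

The rates $\eta_n$ decrease, so induction yields $\Phi_n(\eta_n)\le\frac{K^2}8\sum_{i\le n}\eta_i\le\frac K2\sqrt{n\ln N}$. Keeping a single term of the sum that defines $\Phi_n$, we get

$$r_n(b)\le\Phi_n(\eta_n)+\frac{\ln N}{\eta_n}\le K\sqrt{n\ln N}.\qquad\square$$
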